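# Near-Optimal Bits and Synchronization at Once in Convex Non-IID Federated Fine-Tuning with Shared Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared random seeds let federated clients fine-tune a large model by exchanging only scalars. The usual defence against Non-IID drift in this setting is to synchronize very often. We determine how often is necessary for convex losses with Hessian trace at most $\tau$, whose average has a minimizer within distance $D$ of the pre-trained weights. Let $N=\tau D^2/\varepsilon$, let $L$ be the smoothness constant, and let $\sigma_h\le\infty$ bound the gradient dissimilarity uniformly. Our protocol, Marmot, reaches error $\varepsilon$ with $\tilde O(N)$ scalars per client in $\tilde O(R_\star)$ rounds, where

$$R_\star=1+\min\left\{\sigma_hD/\varepsilon,\ \sqrt{LD^2/\varepsilon},\ N^{1/3}\right\}.$$

For two clients, dimension at least $N$ and small $\varepsilon$, both counts are optimal up to logarithmic factors. Every protocol needs $\Omega(N)$ bits, and every protocol with $\mathrm{poly}(N)$ bits needs $\tilde\Omega(R_\star)$ rounds. If per-parameter curvature bounds summing to at most $\tau$ are known in advance, then $\tilde O(N^{1/3})$ rounds and $\tilde O(N)$ scalars suffice on a static random mask of $O(N)$ parameters, using only forward passes and for arbitrary heterogeneity. The main tool is a multi-scale momentum whose entire trajectory can be transmitted at roughly the cost of transmitting the solution once. Shared randomness is free in our model, and we do not optimize local computation.

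## 1 Introduction

Zeroth-order (ZO) methods fine-tune a language model from forward passes alone [2]. In federated learning they have a second benefit. When all parties generate the same random directions, an update is described by one scalar per direction, so communication need not grow with the number $d$ of parameters [3, 4].

Non-IID data complicates this picture. Ran et al. [1] propose Meerkat, which trains a static sparse mask chosen from pre-training statistics and takes $T$ local ZO steps between synchronizations. Their convergence bound has an error floor that grows with $T$, and their main remedy is to make $T$ small. This keeps the bit count low but spends a round on nearly every scalar. For slow networks, they add a rule that stops the most skewed clients early. Their work raises a basic question:

*With the scalar budget of the fully synchronized method, how few synchronizations are enough, and how does the answer depend on heterogeneity?*

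We answer this question, up to logarithmic factors, for convex losses with bounded Hessian trace. One might expect a trade-off. Saving rounds calls for momentum, and momentum accumulates the noise of scalar sketches. We show that this accumulation can be avoided.

Under these assumptions, our contributions are the following.

- **Rare synchronization at almost no extra cost.** Marmot uses $\tilde O(N)$ scalars per client and $\tilde O(R_\star)$ rounds in the same run. It has no heterogeneity error floor.
- **Dyadic momentum.** We introduce an accelerated method whose increments have bounded energy on all dyadic time scales together. This is what makes the scalar count nearly linear in $N$.
- **Transferable sparsity.** Given per-parameter curvature bounds, a mask of size $O(N)$ sampled before the task is seen supports the $\tilde O(N^{1/3})$-round guarantee with $\mathrm{poly}(N)$ forward passes.
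- **Matching lower bounds.** For two clients and $d\ge N$, the mask size, the bits and, among protocols with polynomially many bits, the rounds are all nearly optimal. These bounds allow unlimited local computation.

## 2 Scalar-Only Federated Fine-Tuning with Rare Synchronization

We first describe the setting and the protocol. We then state the guarantees and explain the three mechanisms behind them.

### 2.1 Marmot: Setting and Overview

**Losses.** There are $K$ clients with losses $f_k:\mathbb R^d\to\mathbb R$. The variable $x$ is the displacement from the pre-trained weights. Put $f=\frac1K\sum_kf_k$ and $f^*=\inf f$.

**Assumption 1 (Convexity and trace).** Each $f_k$ is convex and $C^2$, with $\operatorname{tr}\nabla^2f_k(x)\le\tau$ for all $x$. The average $f$ has a minimizer of norm at most $D$.

**Assumption 2 (Smoothness and heterogeneity).** For all $x$, $\nabla^2f_k(x)\preceq LI$ for every $k$, and $\frac1K\sum_k\|\nabla f_k(x)-\nabla f(x)\|^2\le\sigma_h^2$.

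Taking $L=\tau$ and $\sigma_h=\infty$ makes Assumption 2 vacuous. The next assumption is needed only for the mask.

**Assumption 3 (Transferable sensitivity).** There are public scores $s_i\ge0$ with $\sum_is_i\le\tau$ such that $\partial_i^2f_k(x)\le s_i$ for all $i,k,x$.

For example, take the cross-entropy loss of a model whose logits are affine in $x$. The bound $\partial_i^2f_k\le s_i$ holds if $s_i$ dominates each client's mean squared norm of the logit derivative in parameter $i$. This condition does not involve the labels.

**Protocols.** In one *round*, all clients send self-delimiting binary messages to the server, which then replies. The server produces the output. All parties know $\tau,L,\sigma_h,D,\varepsilon$ and share unlimited randomness, which idealizes shared seeds. Local arithmetic is exact, and local computation is unrestricted unless stated otherwise. We write

$$N=\frac{\tau D^2}{\varepsilon},\qquad R_\star=1+\min\left\{\frac{\sigma_hD}{\varepsilon},\ \sqrt{\frac{LD^2}{\varepsilon}},\ N^{1/3}\right\}.$$

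We assume $N\ge2$, since otherwise $x=0$ is accurate enough. The notation $\tilde O$ hides a fixed power of $\log N$.

**Public and hidden vectors.** A vector is *public* if every party knows it. It is *hidden* if it equals $\frac1K\sum_kv_k$, where client $k$ holds $v_k$. The global gradient at a public point is hidden. Linear combinations of hidden vectors with public coefficients can be formed without communication.

Marmot only ever averages lists of scalars. Two operations are built from such averages (Lemma B.1):

- $\mathrm{Norm}(v)$ estimates the length of a hidden vector from above.
- $\mathrm{Publish}(v,b,\eta)$ makes a noisy public copy of a hidden vector with $\|v\|\le b$, using $\tilde O(1+b^2/\eta)$ scalars. The noise can be very long, but its second-order effect on the loss is at most $\eta$.

**Workflow.** Rescale so that $\tau=1$ and $\varepsilon=30$. Marmot minimizes a surrogate $F$, which is either $f$ or a smoothed version of it. An *$(r,\theta)$-step oracle* maps a public point $y$ to a public point $p$ with

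$$\langle\nabla F(p),y-p\rangle\ge r\|\nabla F(p)\|-\theta.\tag{1}$$

Let $\mathcal P(t)$ be the partition of $\{0,\dots,t-1\}$ into dyadic intervals given by the binary expansion of $t$, longest first. For an interval $I$, write $S_I=\sum_{i\in I}a_i$, where the $a_i$ are the increments defined below.

> **Algorithm 1: Marmot with dyadic momentum.**
>
> Set $\gamma=r/(2\theta)$ and $x=0$. Let $J\ge2$ be the least integer such that $n:=2^{J-1}>2JD^2/\gamma^2$.
>
> Run one epoch for each power of two $\Delta$, from the least one that is at least $D^2$ down to $32$. An epoch sets $t=0$ and repeats these steps.
>
> 1. Put $\tilde v_t=\sum_{I\in\mathcal P(t)}(J-1-\log_2|I|)\,\tilde S_I$. Call the oracle at $y=(1-\theta)x+\theta\tilde v_t$ to get $p$.
> 2. *Descent.* If the computed value of $F(x)-F(p)$ is at least $\theta\Delta/10$, set $x\leftarrow p$ and return to step 1.
> 3. *Cut.* Otherwise put $g=\nabla F(p)$, form the hidden vector $a_t=-(\gamma/J)\,g/\mathrm{Norm}(g)$, and set $t\leftarrow t+1$.
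> 4. Let $I$ be the last interval of $\mathcal P(t)$, and put $b_t=\mathrm{Norm}(S_I)$. If $t=n$ or $\sum_{i\le t}b_i^2>13D^2$, end the epoch. Otherwise set $\tilde S_I=\mathrm{Publish}(S_I,b_t,J^{-4})$.
>
> Return $x$.

### 2.2 Theoretical Convergence Analysis

All proofs are in Appendix B.

**Theorem 2.1 (Rounds and scalars of Marmot).** *Under Assumptions 1–2, there is a protocol that outputs $x$ with $f(x)\le f^*+\varepsilon$ with probability at least $0.95$. It uses $\tilde O(R_\star)$ rounds. Each client sends and receives $\tilde O(N)$ scalars in total, each of $O(\log(NKd))$ bits.*

**Theorem 2.2 (Static mask and forward passes).** *Under Assumptions 1 and 3, draw a mask by including each coordinate $i$ independently with probability $\min\{1,3000Ns_i/\tau\}$. There is a protocol with the following guarantee. For each fixed task, with probability at least $0.9$, the mask has $O(N)$ coordinates and the output is an $\varepsilon$-minimizer of $f$ supported on the mask.*

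*The protocol uses $\tilde O(N^{1/3})$ rounds and $\tilde O(N)$ scalars of $O(\log(NK))$ bits per client. Each client accesses its loss only through $N^{O(1)}$ exact function values, at points supported on the mask. No bound on heterogeneity is needed.*

**Theorem 2.3 (Lower bounds).** *There are absolute constants $c,C>0$ for which the following holds. Let $K$ be even, $d\ge N\ge C$ and $LD^2/\varepsilon\ge20$. Suppose a protocol uses at most $R$ rounds and at most $B$ uploaded bits in total. Suppose also that it finds an $\varepsilon$-minimizer with probability at least $2/3$ on every instance satisfying Assumptions 1–2. Then:*

1. *$R\ge cR_\star/\sqrt{\log(BN)}$.*
2. *$B\ge cN$. If $\sigma_h=\infty$, every individual client must upload at least $cN$ bits in the worst case.*

*Moreover, on some instance every $\varepsilon$-minimizer has at least $cN$ nonzero coordinates. Each hard family also satisfies Assumption 3 with fixed public scores.*

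**Insights of Marmot.** For a fixed even number of clients, there is no polynomial trade-off between bits and rounds. A protocol with nearly the minimum number of bits can match, up to logarithms, the rounds of any protocol with polynomially many bits. Heterogeneity raises the number of synchronizations linearly in $\sigma_h$ until it reaches a ceiling set by curvature. The ceiling is at most $\tilde O(N^{1/3})$, however skewed the data are.

The next three subsections are informal explanations of the proof of Theorem 2.1.

### 2.3 Claim 1: The Whole Momentum Trajectory Costs About One Solution

Sketching a vector $v$ with $m$ shared directions adds noise of variance about $\|v\|^2/m$ per coordinate. The loss tolerates a total variance of $\varepsilon/\tau$. Publishing the solution once therefore costs about $N$ scalars.

An accelerated method builds its momentum from about $R$ increments of length about $D/\sqrt R$. If each is sketched once, the variances add, and each increment needs about $N$ scalars. Sketching dyadic block sums limits the number of noise terms. It is cheap only if $\sum_I\|S_I\|^2=\tilde O(D^2)$, and the usual analysis of momentum gives no such bound.

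We therefore change the momentum. It is the sum of $J$ running sums, the $j$-th of which is reset every $2^j$ cuts. Each reset leaves a term $\|S_I\|^2$ in the progress inequality. Lemma B.2 then bounds the number of cuts and the total energy together.

### 2.4 Claim 2: Curvature Costs About $N^{2/3}$ Scalars per Synchronization

After Gaussian smoothing, the Hessian is nearly constant on small balls. Its trace is at most $\tau$, so at most $k$ eigenvalues exceed $\tau/k$. A random sketch of size about $k\times k$ is then enough for regularized Newton steps. This gives a step oracle with $\tilde O(k^2)$ scalars and polylogarithmically many rounds. Algorithm 1 calls it $\tilde O(k+N/k^2)$ times, and $k=N^{1/3}$ gives both bounds.

### 2.5 Claim 3: Local Training Saves Rounds When Heterogeneity Is Mild

Let each client solve a proximal problem with penalty $\rho\approx\sigma_h^2/\varepsilon$. This replaces its loss by a $\rho$-smooth Moreau envelope without increasing the trace bound. The drift between the local solutions costs only $O(\varepsilon)$. Algorithm 1 then needs $\tilde O(1+\sigma_hD/\varepsilon)$ rounds, and still only $\tilde O(N)$ scalars.

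## 3 Comparison with Prior Guarantees

This paper is theoretical and reports no experiments. The table compares guarantees for convex losses.

| Method | Curvature assumption | Scalars per client | Rounds |
|---|---|---|---|
| Accelerated gradient descent | $L$-smooth | $O(d\sqrt{LD^2/\varepsilon})$ | $O(\sqrt{LD^2/\varepsilon})$ |
| CORE-GD [4] | $L$-smooth, Hessian below a fixed matrix of trace $\tau$ | $O(N)$ | $O(LD^2/\varepsilon)$ |
| Marmot | Assumptions 1–2 | $\tilde O(N)$ | $\tilde O(R_\star)$ |

The accelerated variant in [4] is analyzed for linear regression. Meerkat [1] is analyzed under a nonconvex Polyak–Łojasiewicz condition, which our theorems do not cover.

## 4 Related Work

This work draws on shared-seed communication, parallel convex optimization and the theory of heterogeneous federated learning. Appendix A discusses each area and identifies the ideas that we borrow.

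## 5 Conclusion

For convex losses with bounded Hessian trace, scalar-only federated fine-tuning does not need frequent synchronization. About $R_\star$ rounds suffice at nearly the minimum bit cost, and polynomially more bits cannot save more than logarithmic factors.

Three limitations remain. Convexity is essential to our proofs. The number of forward passes in Theorem 2.2 is polynomial in $N$, and we do not claim that it is optimal. Finally, for many nearly IID clients, we do not determine how far the upload can be divided among them.

# Appendix

Appendix A reviews earlier work. Appendix B develops the subroutines and proves the three theorems in order.

## A Review of Related Works

**Shared seeds and sparsity.** MeZO [2] and DeComFL [3] obtain dimension-free guarantees from a low effective Hessian rank. Our Publish operation is the common random reconstruction of [4]. Masks derived from pre-training sensitivity appear in [1, 19], where the highest scores are kept. We instead sample in proportion to the scores and use Maurey's argument [18].

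**Acceleration and parallel optimization.** The exponent $1/3$ corresponds to the $\tilde O(d^{1/3}\varepsilon^{-2/3})$ parallel depth of Bubeck et al. [5], since smoothing a Lipschitz function gives $\tau\approx d/\varepsilon$. That line of work uses full gradient vectors. Our contribution is to reach this exponent with $\tilde O(N)$ scalars in total.

Condition (1) is in the spirit of Monteiro–Svaiter and ball acceleration [6, 8], and Lemma B.2 extends the perceptron argument. Lemma B.6 is a version of [7, Lemma 1]. Lemma B.7 builds on dual random projection [10], and the second phase of Lemma B.9 is recursive regularization [11]. Publishing dyadic sums comes from private continual counting [9]. To our knowledge, modifying the momentum so that these sums have bounded total energy is new.

**Heterogeneity and lower bounds.** Rates for local methods under heterogeneity are studied in [13, 14]. Moreau smoothing of client losses appears in [12, 15]. The round lower bounds of [12] split a chain between two machines and restrict how the algorithm forms its iterates. We combine such a chain with pointer chasing [16]. Our bit lower bound is a standard counting argument, as in [20].

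## B Theoretical and Algorithm Analysis

### B.1 Notations and Definitions

The letters $c,C$ denote absolute constants.

**Normalization.** Put $\varepsilon_0=\varepsilon/30$ and replace $f_k(x)$ by $f_k(x\sqrt{\varepsilon_0/\tau})/\varepsilon_0$. This preserves $N$ and $R_\star$. Through Section B.5 we thus have $\tau=1$, $\varepsilon=30$ and $D^2=30N$. We may assume $D^{-2}\le L\le1$. In place of a minimizer, we only use a point $w$ with

$$\|w\|\le D,\qquad f(w)\le f^*+\tfrac12.\tag{2}$$

Call $F=\frac1K\sum_kF_k$ *admissible* if client $k$ knows $F_k$, the function $F$ is convex and $C^2$ with $\operatorname{tr}\nabla^2F\le1$, and $F(w)\le\inf F+1$.

**Test functions.** Let $\mathcal G$ be the set of convex $C^2$ functions $G$ with $G(0)=0$, $\nabla G(0)=0$ and $\operatorname{tr}\nabla^2G\le1$. It is closed under $G\mapsto G(t\,\cdot)/t^2$. It contains $\frac12\langle z,\cdot\rangle^2$ for unit vectors $z$. For admissible $F$, it also contains

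$$G_x(h)=F(x+h)-F(x)-\langle\nabla F(x),h\rangle.$$

Every nonnegative $L$-smooth function $G$ satisfies

$$\|\nabla G\|^2\le2LG.\tag{3}$$

In particular, $\sqrt G$ is $1$-Lipschitz when $L\le1$.

**Probability and precision.** Let $\Lambda=C\log D$. An event holds *with high probability* if its conditional probability given the past is $1-O(e^{-\Lambda})$. The protocol relies on $D^{O(1)}$ such events, and we argue on their intersection.

Averages are computed to additive error $\beta=(Dd)^{-C'}$. We also allow error $\beta$ in the values, gradients and Hessians of $F$. A term is *negligible*, written $\mathrm{negl}$, if it is at most $\beta(Dd)^{O(1)}$. A large constant $C'$ makes these terms smaller than any fixed power of $1/D$. Each guarantee below concerns the vectors that the parties actually hold, so rounding errors do not compound across calls.

Throughout, $Z\in\mathbb R^{d\times m}$ is a fresh shared matrix with independent $\mathcal N(0,1/m)$ entries. Its norm is $(Dd)^{O(1)}$ with high probability. For a hidden vector $v$, computing $Z^\top v$ takes one round and $m$ scalars per client.

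**Lemma B.1 (Norm and Publish).** *Let $v$ be hidden.*

1. *With $O(\Lambda)$ scalars, the parties obtain $\mathrm{Norm}(v)>0$ such that, with high probability, $\|v\|\le\mathrm{Norm}(v)\le1.5\|v\|+\mathrm{negl}$.*
2. *Suppose $\|v\|\le b$ and $\eta\ge D^{-O(1)}$. With $O(\Lambda(1+b^2/\eta))$ scalars, they obtain a public vector $\mathrm{Publish}(v,b,\eta)=v+e$. For every $G\in\mathcal G$ and every vector $g$ fixed before the call, with high probability,*
$$G(e)\le\eta,\qquad|\langle g,e\rangle|\le\sqrt{2\eta}\,\|g\|.$$

*Proof.* For $m\ge C\Lambda$, chi-square concentration gives $0.9\|v\|\le\|Z^\top v\|\le1.1\|v\|$. Add the rounding bound to the computed norm and divide by $0.9$. This proves part 1.

For part 2, output $ZZ^\top v$ with $m=\lceil C\Lambda(1+b^2/\eta)\rceil$. For $v\ne0$, splitting $Z$ along $v$ and $v^\perp$ shows that, before rounding,

$$e=\left(\frac{\|\zeta\|^2}{m}-1\right)v+s\xi,\qquad s=\frac{\|\zeta\|\,\|v\|}{m}.$$

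Here $\zeta\sim\mathcal N(0,I_m)$, and $\xi$ is an independent standard Gaussian on $v^\perp$. With high probability, the first term has norm at most $Cb\sqrt{\Lambda/m}$, and $s\le2b/\sqrt m$.

The trace of $\nabla^2G$ on $v^\perp$ is at most $1$, so the heat equation gives $\mathbb E_\xi G(s\xi)\le s^2/2$. Gaussian concentration for the Lipschitz function $\sqrt G$ then gives $\sqrt{G(s\xi)}\le Cs\sqrt\Lambda$. Using the Lipschitz property once more,

$$\sqrt{G(e)}\le Cb\sqrt{\Lambda/m}+\mathrm{negl}\le\sqrt\eta.$$

The second bound is the case $G=\frac12\langle g/\|g\|,\cdot\rangle^2$. ∎

### B.2 Dyadic Momentum Analysis

For $0\le j<J$ and $t<n$, let $v_t^{(j)}$ be the sum of $a_i$ over $2^j\lfloor t/2^j\rfloor\le i<t$. An interval of length $2^l$ in $\mathcal P(t)$ contributes to $v_t^{(j)}$ exactly when $j>l$. Hence

$$v_t:=\sum_{j=0}^{J-1}v_t^{(j)}=\sum_{I\in\mathcal P(t)}(J-1-\log_2|I|)\,S_I.$$

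The vector $\tilde v_t$ in Algorithm 1 is the public copy of $v_t$.

**Lemma B.2 (Energy bound).** *Let $t\le n$. Suppose that $\|a_i\|\le\gamma/J$ and $\langle a_i,w-v_i\rangle\ge\gamma^2/J$ for all $i<t$. Put $E=\sum_I\|S_{I\cap[0,t)}\|^2$, where $I$ ranges over all dyadic intervals in $[0,n)$. Then*

$$\frac{t\gamma^2}{2J}+\frac E4\le D^2.$$

*Proof.* Expanding squares at scale $j$ gives

$$\sum_{i<t}\langle a_i,v_i^{(j)}\rangle=\frac12\sum_{|I|=2^j}\|S_{I\cap[0,t)}\|^2-\frac12\sum_{i<t}\|a_i\|^2.$$

Sum over the $J$ scales and put $S=\sum_{i<t}a_i$. The hypotheses give

$$\frac{t\gamma^2}{J}\le\langle S,w\rangle-\frac E2+\frac{t\gamma^2}{2J}.$$

Since $\|S\|^2$ is one of the terms of $E$, we have $\langle S,w\rangle\le\|S\|^2/4+D^2\le E/4+D^2$. ∎

**Proposition B.3 (Outer loop).** *Let $F$ be admissible, let $\theta\le1$, and suppose $r$, $1/r$ and $1/\theta$ are at most $D^{O(1)}$. Algorithm 1 returns $x$ with $F(x)\le F(w)+16$. It makes*

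$$Q=\tilde O\left(1/\theta+D^2\theta^2/r^2\right)$$

*oracle calls, all at points with $F(y)-\inf F\le D^{O(1)}$. Outside these calls, it uses $O(Q)$ rounds and $\tilde O(Q+D^2)$ scalars.*

*Proof.* By (3), $\|\nabla F(w)\|\le\sqrt2$. Thus $F(0)-F(w)\le\sqrt2D+D^2/2\le D^2$. We show that an epoch which starts with $F(x)-F(w)\le\Delta$ ends with $F(x)-F(w)\le\Delta/2$.

**Publishing noise.** Let $e_I=\tilde S_I-S_I$. Apply Lemma B.1 to $G_w(J^2\,\cdot)/J^4$ and to $\nabla F(w)$. It gives

$$F(w+J^2e_I)=F(w)+J^2\langle\nabla F(w),e_I\rangle+G_w(J^2e_I)\le F(w)+3.$$

The error $e_t=\tilde v_t-v_t$ is a sum of at most $J$ vectors $e_I$ with weights in $[0,J]$. It is therefore a convex combination of $0$ and the vectors $J^2e_I$. Consequently,

$$F(w+e_t)\le F(w)+3.\tag{4}$$

**Descents.** Allowing for rounding, a descent lowers $F(x)$ by at least $\theta\Delta/16$. The total decrease in the epoch is at most $\Delta+1$, so there are at most $17/\theta$ descents. At a cut, $F(x)-F(p)\le\theta\Delta/8$.

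**Cuts.** Suppose the epoch ends with $F(x)>F(w)+\Delta/2$. Since $F(x)$ never increases, this inequality holds throughout the epoch. At a cut, convexity gives $\langle g,x-p\rangle\le\theta\Delta/8$. Write $y-p=(1-\theta)(x-p)+\theta(\tilde v_t-p)$. Then (1) gives

$$\langle g,\tilde v_t-p\rangle\ge2\gamma\|g\|-1-\Delta/8.$$

Convexity and (4) give

$$\langle g,p-w-e_t\rangle\ge F(p)-F(w+e_t)\ge3\Delta/8-3.$$

Adding the two inequalities cancels the noise:

$$\langle g,v_t-w\rangle\ge2\gamma\|g\|+\Delta/4-4\ge2\gamma\|g\|+4.$$

Since $\|v_t\|\le n\gamma\le D^{O(1)}$, the slack of $4$ absorbs the negligible errors in $g$ and $\mathrm{Norm}(g)$. Hence $\langle a_t,w-v_t\rangle\ge\gamma^2/J$. Also $\|a_t\|\le\gamma/J$.

Lemma B.2 now applies at the end of the epoch. It gives $t\le2JD^2/\gamma^2<n$ and $E\le4D^2$. The intervals measured in step 4 are distinct, so $\sum_ib_i^2\le3E+\mathrm{negl}\le13D^2$. Neither stopping condition holds, which is a contradiction.

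**Cost.** We have $J=O(\log D)$ and $n\le\max\{2,4JD^2/\gamma^2\}$. There are $O(\log D)$ epochs, each with at most $17/\theta+n$ oracle calls. By the stopping rule, publishing costs $O(\Lambda(n+J^4D^2))$ scalars per epoch.

Finally, $F(y)\le\max\{F(x),F(\tilde v_t)\}$ and $\tilde v_t=(w+e_t)+(v_t-w)$. The bound on $F(y)$ follows from (4) and the Lipschitz property of $\sqrt{F-\inf F}$. ∎

### B.3 A Step Oracle from Smoothness

Both oracles first compute a hidden step and then publish it.

**Lemma B.4 (Publishing a step).** *Let $F$ be admissible and $L$-smooth, with $L\le1$, and let $r,\theta$ be as in Proposition B.3. Suppose a hidden vector $h$ satisfies*

$$\|h\|\le50r,\qquad-\langle\nabla F(y+h),h\rangle\ge2r\|\nabla F(y+h)\|-\theta/2.\tag{5}$$

*Then one round and $\tilde O(1+r^2/\theta+Lr^4/\theta^2)$ scalars produce a public point $p$ satisfying (1).*

*Proof.* Put $\eta=c\min\{r^2,\theta,\theta^2/(Lr^2)\}$ and $p=y+\mathrm{Publish}(h,50r,\eta)=y+h+e$. Let $g=\nabla F(y+h)$ and $G=G_{y+h}$.

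Lemma B.1 gives $G(2e)\le4\eta$ and $|\langle g,e\rangle|\le r\|g\|$. By convexity, $G(e)\le2\eta$ and $\langle\nabla G(e),e\rangle\le G(2e)-G(e)\le4\eta$. By (3), $\|\nabla G(e)\|\le2\sqrt{L\eta}$. Since $\nabla F(p)=g+\nabla G(e)$,

$$\begin{aligned}\langle\nabla F(p),y-p\rangle&\ge r\|g\|-\theta/2-100r\sqrt{L\eta}-4\eta\\&\ge r\|\nabla F(p)\|-\theta/2-102r\sqrt{L\eta}-4\eta.\end{aligned}$$

For small $c$, this implies (1). ∎

**Proposition B.5 (Smooth losses).** *Let $F$ be admissible and $L$-smooth, with $D^{-2}\le L\le1$. A public point with $F(x)\le F(w)+16$ can be found with $\tilde O(\sqrt{LD^2})$ rounds and $\tilde O(D^2)$ scalars.*

*Proof.* Take $\theta=(LD^2)^{-1/2}$ and $r^2=\theta/(100L)$. Given $y$, let $g=\nabla F(y)$ and

$$h=-\frac{4r\,g}{\mathrm{Norm}(g)+4Lr}.$$

Then $\|h\|\le4r$, and

$$-\langle g,h\rangle\ge\frac{2r\|g\|^2}{\|g\|+4Lr}\ge2r\|g\|-8Lr^2.$$

Since $\|\nabla F(y+h)-g\|\le4Lr$, we obtain

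$$-\langle\nabla F(y+h),h\rangle\ge2r\|\nabla F(y+h)\|-32Lr^2.$$

This is (5), with slack $18Lr^2$ for negligible errors.

By Lemma B.4, an oracle call costs two rounds and $\tilde O(1/L)$ scalars. Proposition B.3 makes $\tilde O(\sqrt{LD^2})$ calls. Together they cost $\tilde O(D/\sqrt L)\le\tilde O(D^2)$ scalars. ∎

### B.4 A Step Oracle from Gaussian Smoothing

In this section, $F_k(x)=\mathbb Ef_k(x+\xi)$ with $\xi\sim\mathcal N(0,I_d)$. Jensen's inequality and the heat equation give $f\le F\le f+\frac12$. By (2), $F$ is admissible. Set

$$\theta=D^{-2/3},\qquad\ell=1+\log_2(1/\theta),\qquad\varrho=\frac{c}{\sqrt\ell},\qquad\delta=\frac{\theta\varrho}{400\,\ell},$$

where $c$ is small. In particular, $\varrho\le1/100$.

Fix a public point $y$ with $\|\nabla F(y)\|\le D^{O(1)}$, and put $A=\nabla^2F(y)$. The product of $A$ with a public vector is hidden. For $\theta\le\lambda\le D^{O(1)}$, write

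$$M=A+\lambda I,\qquad\|v\|_\lambda=(\lambda\,v^\top M^{-1}v)^{1/2}.$$

The eigenvalues of $A$ lie in $[0,1]$. Therefore

$$\lambda\|M^{-1}v\|\le\|v\|_\lambda\le\|v\|,\qquad\|v\|_\lambda\le\|v\|_{2\lambda}\le\sqrt2\,\|v\|_\lambda,\tag{6}$$

and $\|v\|\le\sqrt2\,\|v\|_\lambda$ when $\lambda\ge1$.

**Lemma B.6 (Hessian stability).** *If $\|h\|\le20\varrho$, then $-M/5\preceq\nabla^2F(y+h)-A\preceq M/5$.*

*Proof.* For a unit vector $z$, let $q(\xi)=z^\top\nabla^2f(y+\xi)z\in[0,1]$. A change of Gaussian measure gives

$$z^\top(\nabla^2F(y+h)-A)z=\mathbb E\left[q(\xi)\left(e^{\langle h,\xi\rangle-\|h\|^2/2}-1\right)\right].$$

When $|\langle h,\xi\rangle|\le1/10$, the factor in parentheses has absolute value at most $1/5$. This event contributes at most $z^\top Az/5$ in absolute value. Its complement has probability at most $\theta/10$ under each of $\mathcal N(0,I)$ and $\mathcal N(h,I)$, by the choice of $\varrho$. So the complement contributes at most $\theta/5\le\lambda/5$. ∎

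**Lemma B.7 (Hidden linear systems).** *Let $v$ be hidden, with $\|M^{-1}v\|\le1$. With $O(\log D)$ rounds and $\tilde O(\theta^{-2})$ scalars, the clients obtain a hidden vector $s$ with $\|v-Ms\|_\lambda\le\delta$.*

*Proof.* **A rough solver.** Let $v'$ be hidden, with norm $(Dd)^{O(1)}$, and put $z=M^{-1}v'$. Take $m=\lceil C(1/\theta+\Lambda)\rceil$. In one round, average the $m^2+m$ entries of $Z^\top AZ$ and $Z^\top v'$. Form

$$\alpha=(Z^\top AZ+\lambda I)^{-1}Z^\top v',\qquad z'=(v'-AZ\alpha)/\lambda.$$

Here $\alpha$ is public and $z'$ is hidden. We claim that, with high probability,

$$\|z'-z\|\le\|z\|/3+\mathrm{negl}.\tag{7}$$

The inverted matrix has eigenvalues at least $\theta$, so rounding changes $z'$ negligibly. We may therefore work in exact arithmetic, and assume $z\ne0$.

We use the following theorem of [17]. The empirical second-moment matrix of $m$ independent $\mathcal N(0,\Sigma)$ vectors satisfies, for $t\ge1$ and with probability at least $1-e^{-t}$,

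$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\max\left\{\sqrt{k/m},\ k/m,\ \sqrt{t/m},\ t/m\right\},\qquad k=\operatorname{tr}\Sigma/\|\Sigma\|.$$

Let $W=ZZ^\top$ and $H=(AM^{-1})^{1/2}$. Then $\|H\|\le1$ and $\operatorname{tr}H^2\le1/\lambda$. Apply the theorem with $t=\Lambda$, $X=[H,\ z/\|z\|]$, $\Sigma=X^\top X$ and $\hat\Sigma=X^\top WX$. It gives

$$\|H(W-I)H\|\le\tfrac14,\qquad\|H(W-I)z\|\le\tfrac14\|z\|.$$

The definitions imply $Z^\top z'=\alpha$. Hence $\lambda z'+AWz'=Mz$, which rearranges to $z'-z=Hz''$ with $z''=-H(W-I)z'$. Substituting $z'=z+Hz''$ gives $\|z''\|\le\|z\|/4+\|z''\|/4$. This proves (7).

**Refinement.** Let $s^*=M^{-1}v$, $s_0=0$ and $\kappa=\sqrt{\lambda(1+\lambda)}$. At step $i$, compute $\mathrm{Publish}(s_i,3,\delta^2/32)=s_i+e$. Apply the rough solver to

$$v'=v-\lambda s_i-A(s_i+e)=M(s^*-s_i)-Ae,$$

and set $s_{i+1}=s_i+z'$.

Lemma B.1 gives $e^\top Ae\le\delta^2/16$. Since $a/(a+\lambda)^2\le\kappa^{-2}$ for $a\in[0,1]$, it follows that $\|M^{-1}Ae\|\le\delta/(4\kappa)$. By (7),

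$$\|s_{i+1}-s^*\|\le\tfrac13\|s_i-s^*\|+\frac{\delta}{3\kappa}+\mathrm{negl}.$$

Thus $\|s_i-s^*\|\le3^{-i}+\delta/(2\kappa)+\mathrm{negl}$. By induction, this also justifies the bound $\|s_i\|\le3$ used in Publish. After $O(\log D)$ steps, $\|v-Ms_i\|_\lambda\le\kappa\|s_i-s^*\|\le\delta$. ∎

For hidden vectors $h$ and $q$, define the residual

$$\Psi=\nabla F(y+h)+\lambda h+q.$$

**Lemma B.8 (Newton correction).** *Suppose $\|\Psi\|_\lambda\le\omega$ for a public number $\omega$, and $\|h\|+3\omega/\lambda\le20\varrho$. With $\tilde O(1)$ rounds and $\tilde O(\theta^{-2})$ scalars, the clients can move $h$ by at most $3\omega/\lambda$ so that $\|\Psi\|_\lambda\le8\delta$.*

*Proof.* Repeat the following step while $\omega\ge8\delta$. Compute $\tilde h=\mathrm{Publish}(h,1,\delta^2/4)$ and form $v=\nabla F(y+\tilde h)+\lambda h+q$. Lemma B.1 and (3), applied to $G_{y+h}$, give $\|v-\Psi\|\le\delta$. By (6), $\|M^{-1}v\|\le(\omega+\delta)/\lambda\le1$.

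Lemma B.7 now gives $s$ with $\|\Psi-Ms\|_\lambda\le2\delta$. Consequently $\|Ms\|_\lambda\le5\omega/4$ and $\|s\|\le5\omega/(4\lambda)$.

Replace $h$ by $h-s$. The new residual is $\Psi-\bar Ms$, where $\bar M$ is the average of $\nabla^2F+\lambda I$ along the step. Lemma B.6 gives

$$\|\Psi-\bar Ms\|_\lambda\le2\delta+\tfrac15\|Ms\|_\lambda\le\omega/2.$$

We may therefore halve $\omega$. The step lengths sum to at most $5/(2\lambda)$ times the initial $\omega$, so all steps stay in the ball of Lemma B.6. There are $O(\log D)$ steps. ∎

**Lemma B.9 (The oracle).** *An $(r,\theta)$-step oracle with $r=\varrho/4$ can be evaluated at $y$ with $\tilde O(1)$ rounds and $\tilde O(\theta^{-2})$ scalars.*

*Proof.* **Phase 1: decreasing the penalty.** Set $h=q=0$. Start with the least $\lambda\in\{\theta,2\theta,4\theta,\dots\}$ such that $\lambda\varrho\ge\mathrm{Norm}(\nabla F(y))$. Each stage begins with

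$$\|h\|\le2\varrho,\qquad\|\Psi\|_\lambda\le3\lambda\varrho.\tag{8}$$

Apply Lemma B.8 with $\omega=3\lambda\varrho$. Afterwards $\|h\|\le11\varrho$ and $\|\Psi\|_\lambda\le8\delta$. Stop if $\lambda=\theta$ or $\mathrm{Norm}(h)\ge2\varrho$.

Otherwise halve $\lambda$. In terms of the new $\lambda$, the residual changes by $-\lambda h$. By (6), its new norm is at most $8\delta+2\lambda\varrho\le3\lambda\varrho$, so (8) holds again.

After $O(\log D)$ stages we stop at a penalty $\lambda_0$ and a vector $h_0$. Either $\lambda_0=\theta$ or $\|h_0\|\ge\varrho$.

**Phase 2: making the Euclidean residual small.** While $\lambda<1$, replace $(q,\lambda)$ by $(q-\lambda h,2\lambda)$. This leaves $\Psi$ unchanged, so (6) gives $\|\Psi\|_\lambda\le12\delta$ for the new $\lambda$. Apply Lemma B.8 with $\omega=12\delta$.

Let $h_i$ be the result at $\lambda_i=2^i\lambda_0$. Then $\|h_i-h_{i-1}\|\le36\delta/\lambda_i$. The total movement is at most $36\delta/\theta\le\varrho/10$, so the hypothesis of Lemma B.8 always holds.

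Suppose the phase ends after $j\le\ell$ stages, with $h=h_j$. Then $\|\Psi\|\le12\delta$, because $\lambda_j\ge1$. Also $\|h-h_i\|\le36\delta/\lambda_i$ for each $i<j$, and

$$\Psi=\nabla F(y+h)+\lambda_0h+\sum_{i<j}\lambda_i(h-h_i).$$

Writing $g=\nabla F(y+h)$, we conclude that

$$\|g+\lambda_0h\|\le(12+36\ell)\delta\le\theta\varrho/8,\qquad\|h\|\le12\varrho=48r.\tag{9}$$

**Checking (5).** If $\|h_0\|\ge\varrho$, then $\|h\|\ge0.9\varrho$, and (9) gives $\|g+\lambda_0h\|\le\lambda_0\|h\|/7$. Therefore

$$-\langle g,h\rangle\ge\tfrac67\lambda_0\|h\|^2\ge\tfrac34\|h\|\,\|g\|\ge2r\|g\|.$$

If instead $\lambda_0=\theta$, then $\|g\|\le13\theta\varrho$, and

$$-\langle g,h\rangle-2r\|g\|\ge-163\,\theta\varrho^2\ge-\theta/2.$$

In both cases, Lemma B.4 with $L=1$ completes the call. ∎

### B.5 Marmot Convergence Analysis: Proof of Theorem 2.1

We give three protocols, each with $\tilde O(D^2)=\tilde O(N)$ scalars per client. Marmot runs the one with the smallest round bound.

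**The smoothness term.** Apply Proposition B.5 to $F=f$. It uses $\tilde O(\sqrt{LD^2})$ rounds and has error at most $16.5$.

**The trace term.** Apply Proposition B.3 to the Gaussian smoothing, with the oracle of Lemma B.9. There are $\tilde O(D^{2/3})$ calls, each using $\tilde O(1)$ rounds and $\tilde O(D^{4/3})$ scalars. The output satisfies

$$f(x)\le F(x)\le F(w)+16\le f(w)+16.5.\tag{10}$$

**The heterogeneity term.** Suppose $\sigma_h<\infty$. Put $\rho=\max\{\sigma_h^2,D^{-2}\}$ and

$$F_k(x)=\min_y\left\{f_k(y)+\frac\rho2\|y-x\|^2\right\}.$$

Let $y_k$ be the minimizer and $H_k=\nabla^2f_k(y_k)$. The implicit function theorem gives $\nabla^2F_k(x)=\rho H_k(H_k+\rho I)^{-1}$. Thus $F$ is convex and $\min\{\rho,1\}$-smooth, with Hessian trace at most $1$.

Let $\bar y=\frac1K\sum_ky_k=x-\nabla F(x)/\rho$. By convexity and the identity $\sum_k(\bar y-y_k)=0$,

$$\begin{aligned}f(\bar y)&\le\frac1K\sum_k\Big[f_k(y_k)+\langle\nabla f_k(\bar y)-\nabla f(\bar y),\bar y-y_k\rangle\Big]\\&\le\frac1K\sum_k\Big[f_k(y_k)+\frac\rho2\|\bar y-y_k\|^2\Big]+\frac{\sigma_h^2}{2\rho}\ \le\ F(x)+\frac12.\end{aligned}\tag{11}$$

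The last step uses that $\bar y$ minimizes the mean squared distance to the $y_k$. In particular, $\inf F\ge f^*-\frac12$. Since $F(w)\le f(w)\le f^*+\frac12$, the function $F$ is admissible.

Proposition B.5 finds $x$ with $F(x)\le f^*+16.5$ in $\tilde O(1+\sigma_hD)$ rounds. By (11), $f(\bar y)\le f^*+17$. By (3), $\|\nabla f(\bar y)\|^2\le34$ and $\|\bar y-x\|^2\le34/\rho\le34D^2$.

Output $x+\mathrm{Publish}(\bar y-x,6D,1)$, at a cost of $\tilde O(D^2)$ further scalars. By Lemma B.1, its error is at most $17+\sqrt{68}+1<30$.

**Word length.** On the good event, every hidden vector above has norm at most $(Dd)^{O(1)}$. Every point where $F$ or its derivatives are used lies within that distance of a point with gap $D^{O(1)}$. Hence every average is at most $U=(Dd)^{O(1)}$ in absolute value.

An individual client's number may be much larger. Each client rounds its number to a multiple of $\beta$ and sends the resulting integer modulo a fixed integer exceeding $2K(U/\beta+1)$. The server broadcasts the modular sum, which determines the true sum of the integers. This takes $O(\log(NKd))$ bits, whatever the heterogeneity.

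A union bound makes the failure probability at most $0.05$. The protocol aborts if it would exceed its round or scalar budget, so these budgets hold on every run. ∎

### B.6 Transferable Sparsity Analysis: Proof of Theorem 2.2

We return to the original units. If $s_i=0$, then $f$ is affine and bounded below along coordinate $i$, so it does not depend on that coordinate. Delete such coordinates.

Put $u=3000N$ and $p_i=\min\{1,us_i/\tau\}$. Let $S$ be the mask, and let $w^*$ be a minimizer of norm at most $D$. Define $\bar w_i=\mathbf 1\{i\in S\}\,w_i^*/p_i$. The coordinates of $\bar w-w^*$ are independent and have mean zero. Replacing them one at a time and using $\partial_i^2f\le s_i$ gives

$$\mathbb Ef(\bar w)-f^*\le\frac12\sum_is_i(w_i^*)^2\left(\frac1{p_i}-1\right)\le\frac{\tau D^2}{2u}=\frac{\varepsilon}{6000}.$$

Parametrize the masked model by $x_i=z_i/\sqrt{p_i}$ for $i\in S$. In the variable $z$, each client's Hessian trace is everywhere at most $\sum_{i\in S}s_i/p_i$, which has mean at most $\tau$. The point $\bar w$ has squared norm $\sum_{i\in S}(w_i^*)^2/p_i$, which has mean at most $D^2$. Also $\mathbb E|S|\le u$.

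By Markov's inequality, the following hold together with probability at least $0.96$:

- the mask satisfies $|S|\le100u$;
- the Hessian traces in the variable $z$ are at most $100\tau$;
- the point $\bar w$ has norm at most $10D$ in the variable $z$;
- its loss satisfies $f(\bar w)\le f^*+\varepsilon/60$.

After normalization, $\bar w$ satisfies (2). Run the trace protocol in dimension $d'=|S|=O(N)$, with $N$ replaced by $10^4N$. By (10), its error is at most $\varepsilon/60+16.5\,\varepsilon/30<\varepsilon$. The round, scalar and word bounds follow from Section B.5.

It remains to implement the protocol with function values. Each normalized $f_k$ is $1$-smooth, so $d'+1$ values give its gradient to any desired accuracy. Moreover,

$$F_k(x)=\mathbb E\,\frac{f_k(x+\xi)+f_k(x-\xi)}2,\qquad\nabla F_k(x)=\mathbb E\,\nabla f_k(x+\xi),$$

$$\nabla^2F_k(x)=\mathbb E\left[(\nabla f_k(x+\xi)-\nabla f_k(x))\,\xi^\top\right].$$

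By smoothness, each of these random quantities has total variance $O(d'^2)$, uniformly in $x$ and $k$. Since $\beta=N^{-O(1)}$, Chebyshev's inequality and a union bound show that $N^{O(1)}$ samples per client give all the required averages to accuracy $\beta$ with probability at least $0.99$. The total failure probability is at most $0.04+0.05+0.01=0.1$. ∎

### B.7 Lower Bound Analysis: Proof of Theorem 2.3

In both constructions, the losses do not depend on unused coordinates.

**Bits and mask size.** Let $m=\lfloor N/20\rfloor$ and $\lambda=20\varepsilon/D^2$. Draw $w$ uniformly from $\{\pm D/\sqrt m\}^m$. Give every client the loss $\frac\lambda2\|x-w\|^2$ on the first $m$ coordinates. Assumptions 1–3 hold, with no heterogeneity.

An $\varepsilon$-minimizer has $\|x-w\|^2\le D^2/10$. It is therefore nonzero, with the correct sign, in at least $0.9m$ coordinates. This proves the claim about the number of nonzero coordinates.

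It also shows that a single output is correct for at most $\sum_{j\le m/10}\binom mj\le2^{m/2}$ choices of $w$. With all randomness fixed, there are at most $2^{B+1}$ possible outputs. Hence $2^{B+1}2^{m/2}\ge\frac23\,2^m$, and $B\ge m/2-2$.

If $\sigma_h=\infty$, fix a client $k$. Give it the loss $\frac\lambda2\|x\|^2-K\lambda\langle w,x\rangle$, and give every other client $\frac\lambda2\|x\|^2$, again on the first $m$ coordinates. The output is determined by the randomness and the messages of client $k$. The same count applies to that client alone.

**Pointer chasing.** Alice and Bob hold maps $\pi_A,\pi_B:[P]\to[P]$. Let $\pi_i=\pi_A$ for odd $i$ and $\pi_i=\pi_B$ for even $i$. Put $z_0=1$ and $z_i=\pi_i(z_{i-1})$.

We use the following consequence of the Nisan–Wigderson theorem [16]. For $n\ge4$, any public-coin protocol that has fewer than $n/2$ alternating messages, and computes the parity of $z_n$ with error at most $1/3$ on every input, communicates at least $cP/n^2-Cn\log P$ bits.

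Take $P$ to be a power of two between $(BN)^6$ and $2(BN)^6$. For $n\le N$ and large $N$, this lower bound exceeds $B$.

**The instance.** Let $\chi=1/(100(n+2))$ and $m=\lceil5\chi^{-2}\log P\rceil$. By Hoeffding's inequality and a union bound, there are unit vectors $\phi_1,\dots,\phi_P\in\{\pm m^{-1/2}\}^m$ whose pairwise inner products have absolute value at most $\chi$.

For $x=(x_0,\dots,x_n)\in(\mathbb R^m)^{n+1}$, define sets of affine functions:

$$\begin{aligned}\mathcal A_0&=\{1-\langle\phi_1,x_0\rangle\},\\\mathcal A_i&=\{\langle\phi_a,x_{i-1}\rangle-\langle\phi_{\pi_i(a)},x_i\rangle:a\in[P]\}\qquad(1\le i\le n),\\\mathcal A_{n+1}&=\{\langle\phi_a+\phi_{a'},x_n\rangle-1:a\text{ odd},\ a'\text{ even}\}.\end{aligned}$$

With $\kappa=\log(1+P^2)/\chi$, put

$$\ell_i(x)=\frac1\kappa\log\Big(1+\sum_{l\in\mathcal A_i}e^{\kappa l(x)}\Big),\qquad f(x)=\sum_{i=0}^{n+1}\ell_i(x)+\frac\chi2\|x\|^2.$$

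Each $\ell_i$ lies between $\max\{0,\max_{l\in\mathcal A_i}l\}$ and this quantity plus $\chi$.

Give half of the clients the loss

$$\ell_0+\ell_{n+1}+\frac\chi2\|x\|^2+2\sum_{1\le i\le n,\ i\text{ odd}}\ell_i.$$

Give the other half the same expression with even $i$. The average is $f$. Alice knows the first loss, and Bob knows the second.

**Decoding.** At $x=(\phi_{z_0},\dots,\phi_{z_n})$, every affine function above is at most $2\chi$. Hence $f^*\le3.5\chi(n+2)=0.035$. Because of the quadratic term, $f$ has a minimizer, and its squared norm is at most $D_0^2:=7(n+2)$.

Suppose $f(x)\le f^*+0.1$. Telescoping along the pointers gives

$$1-\langle\phi_{z_n},x_n\rangle\le\sum_{i=0}^n\ell_i(x)\le0.135.$$

For every $a$ of parity opposite to $z_n$,

$$\langle\phi_a,x_n\rangle\le1-\langle\phi_{z_n},x_n\rangle+\ell_{n+1}(x)\le f(x)\le0.135.$$

Thus any maximizer of $a\mapsto\langle\phi_a,x_n\rangle$ has the same parity as $z_n$.

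**Parameters.** The gradient of $\ell_i$ is a convex combination of $0$ and the vectors $\nabla l$ for $l\in\mathcal A_i$. Its Hessian is $\kappa$ times the corresponding covariance matrix. Each $\nabla l$ has norm at most $2$ and entries of size at most $2/\sqrt m$. Each block $x_i$ occurs in at most two of the $\ell_j$.

It follows that the client losses have smoothness $O(\kappa)=O(n\log P)$ and gradient dissimilarity $O(\sqrt n)$. Their diagonal Hessian entries are at most $16\kappa/m+\chi$. These bounds are public scores with sum $O(n^2\log P)$.

At accuracy $0.1$ and radius $D_0$, the three ratios for this instance are therefore

$$\frac{\sigma_hD}{\varepsilon}=O(n),\qquad\frac{LD^2}{\varepsilon}=O(n^2\log P),\qquad\frac{\tau D^2}{\varepsilon}=O(n^3\log P).$$

Its dimension is $O(n^3\log P)$. The ratios do not change when $x$ and $f$ are rescaled. Choose

$$n=\left\lfloor c(R_\star-1)/\sqrt{\log P}\right\rfloor$$

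with $c$ small. If $n\ge4$, the instance rescaled to the given $D$ and $\varepsilon$ satisfies Assumptions 1–3 and fits in dimension $N\le d$.

**Simulation.** Alice and Bob each simulate their own clients, and both simulate the server using public coins. Each round takes two messages, and the total length is at most $B$. Decoding the output gives the parity of $z_n$ with probability at least $2/3$. If $n\ge4$, the pointer chasing bound forces $2R\ge n/2$.

If $n<4$, then $R_\star=O(\sqrt{\log P})$, and the bit lower bound already forces $R\ge1$. In both cases, $R\ge cR_\star/\sqrt{\log(BN)}$. ∎
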